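# The price of a normal mixture model in the deconvolution problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fitting a normal mixture is a standard way of avoiding the logarithmic convergence rates of density deconvolution. We determine how the cost of doing so grows with the number of components. Suppose that there are $k$ components, with arbitrary means and weights and with variances at least a known $\sigma^2$, and that the errors are normal with known variance $\tau^2$. We show that the minimax mean integrated squared error is at most a constant multiple of $n^{-1}(1+2\tau^2/\sigma^2)^{4k}$. The bound is sharp to within a factor of order $k$ when $n\ge k^{4k}$, and its exponent is sharp whenever $k\to\infty$ and $k=o(\log n)$. The rate $n^{-1+o(1)}$ is attainable if and only if $k=o(\log n)$. For Laplace errors and components of known common variance, a parametrically assisted kernel estimator attains the exact minimax constant as first $n$ and then $k$ diverge. The upper bounds come from a new Fourier inequality for measures with few sign changes, proved by comparison with a Gaussian random matrix.

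**Key words:** Hermite functions, measurement errors, minimax risk, normal mixture, parametric start, random matrix, sign changes.

## 1 Introduction

When data are contaminated by normal errors, densities with finitely many derivatives can be estimated only at logarithmic rates (Carroll and Hall, 1988; Fan, 1991). A common response is to fit a flexible parametric model, usually a normal mixture; see for example Bovy et al. (2011). Delaigle and Hall (2014) proposed using such a model to assist the deconvolution kernel estimator of Stefanski and Carroll (1990), and showed that this improves convergence rates when the model is nearly correct.

Their theory treats the model as fixed, and assumes that its parameter can be estimated at rate $n^{-1/2}$. For normal mixtures, which they use in their simulations, this assumption fails to hold uniformly (Heinrich and Kahn, 2018). They also report that the parametric fit can be too variable when the errors are supersmooth. Since a model is made nearly correct by enlarging it, a basic question remains: how rich can the model be before the difficulty of deconvolution returns?

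The two extremes are understood. For a fixed number $k$ of components with bounded parameters, moment methods estimate the mixture density at the parametric rate; see Wu and Yang (2020) and Doss et al. (2023) for location mixtures, and Nguyen et al. (2026) for unequal variances. Since moments can be corrected for normal errors, these results carry over to deconvolution, but they do not identify how the risk depends on $k$. With infinitely many components the rate is a smaller power of $n$ (Butucea and Tsybakov, 2008; Kim and Sen, 2026). Wager (2015) showed, through a local efficiency analysis, that rich parametric models are hard to learn from contaminated data.

In this paper we identify the dependence on $k$. Let the component variances be at least $\sigma^2$, let the errors be $N(0,\tau^2)$, and put
$$\Lambda=1+2\tau^2/\sigma^2 .$$
If $k\to\infty$ and $k=o(\log n)$, we prove that the minimax mean integrated squared error equals
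$$n^{-1}\Lambda^{4k\{1+o(1)\}}. \tag{1.1}$$
If all the variances equal $\sigma^2$, then $4k$ becomes $2k$. The upper bounds hold for every $n$ and $k$. They need no separation between components, no lower bound on the weights, and no upper bound on the means or variances. Result (1.1) holds in every fixed dimension, and on the line it is attained without knowing $k$. We also obtain integrated versions of the rates of Delaigle and Hall near a mixture model, without their assumption on the parameter, and an exact minimax constant for location mixtures with Laplace errors.

The main tool is an inequality which says that, among normally smoothed measures with $N$ sign changes, the Hermite function of degree $N$ is essentially the hardest to recover from further smoothing. The closest earlier inequality known to us is that of Erdélyi et al. (2020). It confines the Gaussian-weighted energy of an exponential sum with $s$ terms to about $|t|\le6\sqrt s$. Ours gives the true edge $\sqrt{2s}$ and the sharp exponential moments. It also covers continuous measures, which is what unequal variances require. Related results include the extrapolation bounds of Zhang (2026) for sparse Fourier sums and the quantitative Sturm theorem of Steinerberger (2018). Hermite perturbations were used in lower bounds for normal mixtures by Kim (2014). A constant of the same form as $\Lambda$ appears in the work of Do and Dao (2026) on recovering a density from its moments.

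## 2 Model and Methodology

The data $W_1,\dots,W_n$ are independent copies of $W=X+U$, where $X$ and $U$ are independent. The density $f_U$ is known, and the target is $f_X$. We write $\phi_f(t)=\int e^{itx}f(x)\,dx$, and similarly for measures, and assume that $\phi_U=\phi_{f_U}$ has no zeros. Let $\hat\phi$ be the empirical characteristic function of the data, $\gamma_s$ the $N(0,s)$ density, and $\|\cdot\|$ the $L_2$ norm. Put
$$\|\phi\|_T^2=\frac1{2\pi}\int_{-T}^T|\phi|^2,\qquad V(T)=\|1/\phi_U\|_T^2,\qquad R_n(\mathcal F)=\inf_{\hat f}\sup_{f_X\in\mathcal F}E\|\hat f-f_X\|^2 .$$

### 2.1 The parametric models

Fix a known $\sigma>0$. Let $\mathcal M_k$ be the class of densities
$$\sum_{j=1}^kw_j\,\gamma_{\sigma_j^2}(x-\mu_j),\qquad w_j\ge0,\quad\sum_jw_j=1,\quad\mu_j\in\mathbb R,\quad\sigma_j\ge\sigma,$$
and let $\mathcal L_k$ be the subclass in which every $\sigma_j=\sigma$.

A finite real signed measure has *at most $N$ sign changes* if the line can be partitioned into at most $N+1$ intervals, on each of which the measure has one sign. Let $\mathcal F$ be a class of densities of the form $G*\gamma_{\sigma^2}$, with $G$ a probability measure, and let $N\ge1$. We say that $\mathcal F$ has *crossing number $N$* if, for any two members, $\phi_G-\phi_{G'}$ is a pointwise limit of Fourier transforms of measures with total variation at most 2 and at most $N$ sign changes.

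Counting atoms shows that $\mathcal L_k$ has crossing number $2k-1$. The class $\mathcal M_k$ has crossing number $4k-2$. Indeed, a nontrivial linear combination of $m$ normal densities with distinct variances has at most $2m-2$ zeros (Kalai et al., 2010). Apply this with $m\le2k$, after perturbing the numbers $\sigma_j^2-\sigma^2$ to make them positive and distinct.

Other models are covered too. For example, an exponential family $G_\theta(dy)\propto\exp(\sum_{j\le p}\theta_jy^j)\,G_0(dy)$ gives crossing number $p$.

### 2.2 The minimum distance estimator

Suppose that $U\sim N(0,\tau^2)$, with $\tau>0$, and put $v=\sigma^2+\tau^2$. For a class $\mathcal F$ with crossing number $N$, let $\tilde g\in\mathcal F$ minimise
$$\|\hat\phi-\phi_g\phi_U\|_T^2,\qquad T=(8N/v)^{1/2},\tag{2.1}$$
to within $T/(\pi n)$. Here and below, measurability is ensured by choosing from a countable dense subclass.

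If $k$ is unknown, put
$$T_l=\{8(4l-2)/v\}^{1/2},\qquad r_l=\{1+(20\,l\log\Lambda)^{1/2}\}\{T_l/(\pi n)\}^{1/2}.$$
Let $\hat k$ be the least $j$ for which some $g\in\mathcal M_j$ satisfies $\|\hat\phi-\phi_g\phi_U\|_{T_l}<r_l$ for all $l\ge j$, and let $\tilde g_{\rm ad}$ be such a $g$. The norm is at most $2(T_l/\pi)^{1/2}$. Hence only finitely many of the constraints matter, and $\hat k$ is finite.

### 2.3 The bias corrected estimator

For general errors, let $K_h$ be the sinc kernel with bandwidth $h=1/T$. The deconvolution kernel estimator $\hat f_{\rm dec}$ has Fourier transform $\hat\phi/\phi_U$ on $[-T,T]$ and zero elsewhere. Let $\hat g\in\mathcal F$ minimise $\|\hat f_{\rm dec}-g*K_h\|^2$ to within $V(T)/n$, and put
$$\hat f_{\rm bco}=\hat f_{\rm dec}-\hat g*K_h+\hat g.\tag{2.2}$$
This is the bias correction proposed by Delaigle and Hall (2014). Our fit differs from their minimum distance fit in that $\hat f_{\rm dec}$ is compared with $g*K_h$ rather than with $g$.

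## 3 Theoretical Properties

### 3.1 An inequality for measures with few sign changes

Let $H_0,H_1,\dots$ be the orthonormal Hermite functions, so that $H_j(t)$ is $e^{-t^2/2}$ times a polynomial of degree $j$. Put $\rho_N=\sum_{j=0}^NH_j^2$.

**Theorem 1.** *If $\nu$ is a finite real signed measure with at most $N$ sign changes then, for every real $\lambda$,*
$$\int e^{\lambda t}|\phi_\nu(t)|^2e^{-t^2}dt\le\int e^{\lambda t}\rho_N(t)\,dt\;\int|\phi_\nu(t)|^2e^{-t^2}dt.\tag{3.1}$$

The proof is in Appendix A.1. For $0<\epsilon<1$ and $S>0$, define
$$B_N(\epsilon)=\int e^{\epsilon t^2}\rho_N(t)\,dt,\qquad q_N(S)=\inf_{0<\epsilon<1}e^{-\epsilon S^2}B_N(\epsilon),$$
and put $\epsilon_0=\tau^2/v$.

**Corollary 1.** *Let $u$ be the difference of two members of a class with crossing number $N$. Then*
$$\|u\|^2\le B_N(\epsilon_0)\,\|u*\gamma_{\tau^2}\|^2,\qquad B_N(\epsilon_0)\asymp N^{-1/2}\Lambda^N,\tag{3.2}$$
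$$\int_{|t|>S/\sigma}|\phi_u|^2\le q_N(S)\int|\phi_u|^2.\tag{3.3}$$
*If $S^2\ge8N$ then $q_N(S)\le2e^{-S^2/4}<1/2$. For each $\zeta>0$, $q_N\{(1+\zeta)\sqrt{2N}\}\to0$ as $N\to\infty$.*

See Appendix A.2. By (3.3), differences within the model are nearly band limited, however much their components cancel.

### 3.2 Convergence rates for the minimum distance estimator

From here on, $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise they depend only on $\sigma$ and $\tau$.

In $\mathbb R^d$, let $\mathcal M_k^d$ be the class of normal mixtures with $k$ components whose covariance matrices have no eigenvalue below $\sigma^2$.

**Theorem 2.** *Assume that $U\sim N(0,\tau^2)$. The following hold for all $n,N,k\ge1$.*

*(i) If $\mathcal F$ has crossing number $N$, then $\sup_{f_X\in\mathcal F}E\|\tilde g-f_X\|^2\le C\Lambda^N/n$.*

*(ii) $\sup_{f_X\in\mathcal M_k}E\|\tilde g_{\rm ad}-f_X\|^2\le Ck\Lambda^{4k}/n$.*

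*(iii) In $\mathbb R^d$, with $N(0,\tau^2I)$ errors, $R_n(\mathcal M_k)\le C_dR_n(\mathcal M_k^d)$ and $R_n(\mathcal M_k^d)\le C_d\,k^{(d-1)/2}\Lambda^{4k}/n$, where $C_d$ depends only on $d,\sigma,\tau$.*

The proof is in Appendix A.3.

### 3.3 Convergence rates for the bias corrected estimator

We now allow the model to be wrong.

**Theorem 3.** *Let $\mathcal F$ have crossing number $N$, let $f_X$ be any square integrable density, and assume that $q=q_N(\sigma T)\le1/2$. For every $g\in\mathcal F$, with $\psi=f_X-g$,*
$$E\|\hat f_{\rm bco}-f_X\|^2\le(1+24q)\frac{V(T)}n+\frac1\pi\int_{|t|>T}|\phi_\psi|^2+16q\|\psi\|^2.\tag{3.4}$$

See Appendix A.4. Suppose that $\int(1+t^2)^\beta|\phi_\psi|^2\le\eta^2$ for some $g\in\mathcal M_k$, where $\beta>0$. For $T\ge(32k)^{1/2}/\sigma$, Corollary 1 and (3.4) bound the risk by
$$C_{\beta,\sigma}\{V(T)/n+\eta^2T^{-2\beta}\}.$$

For ordinary smooth errors, with $|\phi_U(t)|\ge d_0(1+|t|)^{-\alpha}$, take $T$ to be the larger of $(32k)^{1/2}/\sigma$ and $(n\eta^2)^{1/(2\alpha+2\beta+1)}$. The risk is then of order at most
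$$(\eta^{2\alpha+1}/n^\beta)^{2/(2\alpha+2\beta+1)}+k^{\alpha+1/2}/n.$$
For normal errors, take $T^2=\max\{32k/\sigma^2,\ \log(2+n\eta^2)/(2\tau^2)\}$. The risk is then of order at most
$$\eta^2\{\log(2+n\eta^2)\}^{-\beta}+e^{32k\tau^2/\sigma^2}/n.$$

In each case the first term is the square of the pointwise rate of Delaigle and Hall (2014), and the second bounds the cost of fitting the model. As in their theory, the bandwidth depends on $\eta$.

### 3.4 Optimality

Our main result shows that the base $\Lambda$ and the exponents in Theorem 2 cannot be improved.

**Theorem 4.** *Assume that $U\sim N(0,\tau^2)$. For all $n,k\ge1$,*
$$c\,k^{-1}\Lambda^{4k}\exp\{-Ck\,n^{-1/(4k)}\}\le nR_n(\mathcal M_k)\le C\Lambda^{4k},\tag{3.5}$$
$$\Lambda^{2k}\exp\{-C\sqrt k-Ck\,n^{-1/(2k)}\}\le nR_n(\mathcal L_k)\le C\Lambda^{2k}.\tag{3.6}$$
*For either class and any sequence $k=k(n)$, the minimax risk is $n^{-1+o(1)}$ if and only if $k=o(\log n)$. If $k/\log n\to\infty$, it is $n^{-\sigma^2/(\sigma^2+\tau^2)+o(1)}$.*

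The proof is in Appendix A.5. Result (1.1) follows from (3.5), and the two sides of (3.5) differ by a factor $O(k)$ when $n\ge k^{4k}$. The last rate in the theorem is that for infinite mixtures. Thus a model with many more than $\log n$ components has, in the worst case, the same polynomial rate as one with infinitely many.

The growth in $k$ is rapid. In the first simulation example of Delaigle and Hall, with noise to signal ratio 25%, we have $\sigma^2=1$ and $\tau^2=1.46$. The asymptotic factor per component is then $\Lambda^4\approx236$, compared with $\Lambda^2\approx15$ when the variances are known.

For Laplace errors the cost is polynomial in $k$, and for location mixtures we can give its constant.

**Theorem 5.** *Let $U$ be a sum of $\alpha/2\ge1$ independent centred Laplace variables. Then, as $k\to\infty$,*
$$\liminf_{n\to\infty}nR_n(\mathcal L_k)\sim\sup_n\,nR_n(\mathcal L_k)\sim V(2\sqrt k/\sigma)\asymp k^{\alpha+1/2}.$$
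*The upper bound is attained by $\hat f_{\rm bco}$ with a suitable bandwidth $h\sim\sigma/(2\sqrt k)$.*

See Appendix A.6. In this sense the bias corrected estimator is minimax even when the parametric model is exactly right.

We have not closed the factor $k$ in (3.5), nor found the exact rate when $k$ is proportional to $\log n$. The estimators involve nonconvex minimisation, and we make no claim about their computational cost.

## A Appendix

### A.1 Proof of Theorem 1

The idea is to convert the signed measure $\nu$ into a positive measure on Hermitian matrices.

By truncation and dominated convergence we may assume that $\nu$ is nonzero and compactly supported. Write $\nu=\sum_{j=1}^m\pm\nu_j$, where $m\le N+1$ and the $\nu_j$ are nonzero positive measures carried by disjoint intervals, ordered from left to right. Put
$$F_j(t)=\phi_{\nu_j}(t)e^{-t^2/2},\qquad D(\mathbf t)=\det\{F_j(t_l)\}_{j,l\le m},\qquad\Delta(\mathbf t)=\prod_{j<l}(t_l-t_j).$$

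*Step 1: a positive measure on matrices.* The formula of Harish-Chandra (1957) and Itzykson and Zuber (1980) states that
$$\det(e^{iy_jt_l})=c_m\Delta(\mathbf t)\Delta(\mathbf y)\int\exp[i\operatorname{tr}\{\operatorname{diag}(\mathbf t)\,\Omega\operatorname{diag}(\mathbf y)\,\Omega^*\}]\,d\Omega,$$
where $d\Omega$ is Haar probability on the unitary group and $c_m\ne0$ depends only on $m$. Let $\Pi$ be the image of $\Delta(\mathbf y)\prod_j\nu_j(dy_j)\,d\Omega$ under the map $(\mathbf y,\Omega)\mapsto\Omega\operatorname{diag}(\mathbf y)\Omega^*$.

Since $y_1<\dots<y_m$ almost everywhere, $\Pi$ is a finite, nonzero, *positive* measure. It is invariant under unitary conjugation. Integrating the formula against $\prod_j\nu_j$ gives
$$D(\mathbf t)=c_m\Delta(\mathbf t)e^{-|\mathbf t|^2/2}\,\Phi\{\operatorname{diag}(\mathbf t)\},\qquad\Phi(Z)=\int e^{i\operatorname{tr}ZM}\,\Pi(dM).\tag{A.1}$$
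As $\Phi$ is continuous and $\Phi(0)>0$, $D$ is not identically zero. Hence the $F_j$ are linearly independent.

*Step 2: reduction to a matrix expectation.* Let $e_1,\dots,e_m$ be an orthonormal basis of the complex span of the $F_j$, and put $\rho=\sum_j|e_j|^2$. The function $F(t)=\phi_\nu(t)e^{-t^2/2}$ lies in this span, so $|F|^2\le\|F\|^2\rho$. It therefore suffices to prove that $\int e^{\lambda t}\rho\le\int e^{\lambda t}\rho_N$.

Now $D$ is a constant multiple of $\det\{e_j(t_l)\}$. Expanding this determinant and using orthonormality gives
$$\int e^{\lambda t}\rho(t)\,dt=\int|D(\mathbf t)|^2\sum_le^{\lambda t_l}\,d\mathbf t\Big/\int|D(\mathbf t)|^2d\mathbf t.$$
Let $Z$ be a random $m\times m$ Hermitian matrix with density proportional to $e^{-\operatorname{tr}Z^2}$. Its eigenvalues have joint density proportional to $\Delta(\mathbf t)^2e^{-|\mathbf t|^2}$ (Anderson et al., 2010, section 2.5). Since $\Phi$ is unitarily invariant, (A.1) yields
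$$\int e^{\lambda t}\rho(t)\,dt=\frac{E\{|\Phi(Z)|^2\operatorname{tr}e^{\lambda Z}\}}{E|\Phi(Z)|^2}.\tag{A.2}$$
The same calculation with $H_0,\dots,H_{m-1}$ in place of the $F_j$ shows that $E\operatorname{tr}e^{\lambda Z}=\int e^{\lambda t}\rho_{m-1}$.

*Step 3: comparison.* For Hermitian $A$ and $M$, Hölder's inequality for the Schatten $p$-norm gives
$$|\operatorname{tr}(e^{A/p}e^{iM/p})^p|\le\|e^{A/p}e^{iM/p}\|_p^p=\operatorname{tr}e^A.$$
Letting $p\to\infty$ and using the Lie product formula, we recover the classical bound $|\operatorname{tr}e^{A+iM}|\le\operatorname{tr}e^A$.

The function $\operatorname{tr}e^{\lambda Z}$ is entire and of exponential growth in the real coordinates of $Z$. We may therefore complete the square and shift contours, to obtain
$$\big|E\{e^{i\operatorname{tr}ZM}\operatorname{tr}e^{\lambda Z}\}\big|=e^{-\operatorname{tr}M^2/4}\big|E\operatorname{tr}e^{\lambda(Z+iM/2)}\big|\le E(e^{i\operatorname{tr}ZM})\,E\operatorname{tr}e^{\lambda Z}.$$
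Replace $M$ by $M-M'$ and integrate against the positive measure $\Pi(dM)\Pi(dM')$. This shows that the ratio in (A.2) is at most $E\operatorname{tr}e^{\lambda Z}=\int e^{\lambda t}\rho_{m-1}\le\int e^{\lambda t}\rho_N$. ∎

### A.2 Proof of Corollary 1

Average (3.1) over $\lambda\sim N(0,2\epsilon)$, which replaces $e^{\lambda t}$ by $e^{\epsilon t^2}$. Then rescale, and pass to the limit in the definition of crossing number by dominated convergence. For every $s>0$ and $0<\epsilon<1$ we obtain
$$\int e^{\epsilon st^2}|\phi_G-\phi_{G'}|^2e^{-st^2}dt\le B_N(\epsilon)\int|\phi_G-\phi_{G'}|^2e^{-st^2}dt.\tag{A.3}$$
Taking $s=v$ and $\epsilon=\epsilon_0$ gives the inequality in (3.2). Taking $s=\sigma^2$ and using Markov's inequality gives (3.3). With $s=v$, the same argument gives (3.3) for $u*\gamma_{\tau^2}$, with $\sqrt v$ in place of $\sigma$.

To evaluate the constants we use Mehler's formula,
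$$\sum_jz^jH_j(t)^2=\{\pi(1-z^2)\}^{-1/2}\exp\{-t^2(1-z)/(1+z)\}.$$
Put $A_j(\epsilon)=\int e^{\epsilon t^2}H_j^2$ and $\Lambda_\epsilon=(1+\epsilon)/(1-\epsilon)$, so that $\Lambda_{\epsilon_0}=\Lambda$. For small $z>0$, integration gives
$$\sum_jz^jA_j(\epsilon)=\{(1-\epsilon)(1-z)(1-\Lambda_\epsilon z)\}^{-1/2}.$$
Hence $A_j(\epsilon)=(1-\epsilon)^{-1/2}\sum_{l\le j}b_lb_{j-l}\Lambda_\epsilon^l$, where $b_l=4^{-l}\binom{2l}l\asymp(l+1)^{-1/2}$ and $\sum_{l\le j}b_lb_{j-l}=1$. It follows that
$$A_N(\epsilon)\asymp B_N(\epsilon)\asymp N^{-1/2}\Lambda_\epsilon^N,\qquad B_N(\epsilon)\le(N+1)(1-\epsilon)^{-1/2}\Lambda_\epsilon^N,\tag{A.4}$$
where the first statement is uniform for $\epsilon$ in compact subsets of $(0,1)$.

If $S^2\ge8N$, taking $\epsilon=1/2$ gives
$$q_N(S)\le\sqrt2\,(N+1)(3e^{-2})^Ne^{-S^2/4}\le2e^{-S^2/4}\le2e^{-2}.$$
For the last claim, choose $\epsilon$ so small that $\log\Lambda_\epsilon<2\epsilon(1+\zeta)^2$. ∎

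### A.3 Proof of Theorem 2

(i) Let $u=\tilde g-f_X$, and let $T$ be as in (2.1). By Appendix A.2, at least half of $\int|\phi_u\phi_U|^2$ comes from $[-T,T]$. Therefore
$$\|u\|^2\le2B_N(\epsilon_0)\|\phi_u\phi_U\|_T^2.\tag{A.5}$$
The definition of $\tilde g$ gives $\|\phi_u\phi_U\|_T^2\le4\|\hat\phi-\phi_W\|_T^2+2T/(\pi n)$, where $\phi_W=E\hat\phi$. Also $E\|\hat\phi-\phi_W\|_T^2\le T/(\pi n)$. Thus
$$E\|u\|^2\le12\,TB_N(\epsilon_0)/(\pi n)\le C\Lambda^N/n.$$

(ii) Put $Y_l=\|\hat\phi-\phi_W\|_{T_l}$. Changing one observation changes $Y_l$ by at most $2(T_l/\pi)^{1/2}/n$. By the bounded differences inequality,
$$P[Y_l\ge(1+x)\{T_l/(\pi n)\}^{1/2}]\le e^{-x^2/2},\qquad x>0.$$
Hence $EY_l^4\le Cr_l^4$. Moreover, for $j\ge k$,
$$P(\hat k>j)\le\sum_{l\ge j}P(Y_l\ge r_l)\le C\Lambda^{-10j}.$$

On the event $\max(k,\hat k)=j$, (A.5) gives $\|\tilde g_{\rm ad}-f_X\|^2\le2B_{4j-2}(\epsilon_0)(r_j+Y_j)^2$. Since $B_{4j-2}(\epsilon_0)r_j^2\le Cj\Lambda^{4j}/n$, the Cauchy–Schwarz inequality bounds the risk by
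$$Cn^{-1}\Big(k\Lambda^{4k}+\sum_{j>k}j\Lambda^{4j}\Lambda^{-5j}\Big)\le Ck\Lambda^{4k}/n.$$

(iii) For the first inequality, multiply each member of $\mathcal M_k$ by the $N(0,\sigma^2I)$ density in the other $d-1$ coordinates. Those coordinates carry no information, and any estimator can be projected in $L_2$ onto functions of this product form.

For the second, note that the projection of a member of $\mathcal M_k^d$ on a unit vector $\omega$ lies in $\mathcal M_k$. With $N=4k-2$, let $\tilde g\in\mathcal M_k^d$ minimise, to within $T/(\pi n)$, the average over $\omega$ of criterion (2.1) for the projected data. Put $u=\tilde g-f_X$. As in (i), the average of $E\int|(\phi_u\phi_U)(t\omega)|^2dt$ is at most $CN^{1/2}/n$.

In polar coordinates, $\|u\|^2$ is a constant times the average of $\int|t|^{d-1}|\phi_u(t\omega)|^2dt$. With $\epsilon=\epsilon_0+(1-\epsilon_0)/(2N)$ we have
$$|t|^{d-1}e^{\tau^2t^2}\le C_dN^{(d-1)/2}e^{\epsilon vt^2},$$
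and $B_N(\epsilon)\le CN^{-1/2}\Lambda^N$ by (A.4). Applying (A.3) in each direction completes the proof. ∎

### A.4 Proof of Theorem 3

The Fourier transform of $\hat f_{\rm bco}$ equals $\hat\phi/\phi_U$ on $[-T,T]$ and $\phi_{\hat g}$ elsewhere. The interval $[-T,T]$ therefore contributes at most $V(T)/n$ to the risk.

Put $u=\hat g-g$. By the definition of $\hat g$,
$$E\|\phi_u\|_T^2\le4E\|\hat\phi/\phi_U-\phi_g\|_T^2+2V(T)/n\le6V(T)/n+4\|\psi\|^2.$$
By (3.3) and $q\le1/2$, we have $(2\pi)^{-1}\int_{|t|>T}|\phi_u|^2\le2q\|\phi_u\|_T^2$. Outside $[-T,T]$ the squared error is $|\phi_u-\phi_\psi|^2\le2|\phi_u|^2+2|\phi_\psi|^2$. Adding the contributions gives (3.4). ∎

### A.5 Proof of Theorem 4

The upper bounds in (3.5) and (3.6) follow from Theorem 2(i). For the rest of the proof, rescale so that $v=1$ and $\tau^2=\epsilon_0$.

*Step 1: a two point bound.* Let $u=\sum_ja_jg_j$, where the $g_j$ are normal densities with variances at least $\sigma^2$, $\sum_ja_j=0$, and at most $r$ coefficients have each sign. Put $y=u*f_U$. Suppose that, for some $m\ge1$ and $\vartheta>0$,
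$$|y(x)|\le C_0^me^{-x^2/3},\qquad\vartheta\sum_j|a_j|\le1,\qquad\vartheta^2(\|y\|^2+e^{-m})\le1/n.\tag{A.6}$$
We claim that, with constants depending also on $C_0$,
$$R_n(\mathcal M_{r+1})\ge c\,m^{-1/2}\vartheta^2\|u\|^2.\tag{A.7}$$
If every $g_j$ has variance $\sigma^2$, the same bound holds for $\mathcal L_k$ whenever $k\ge r+C\sqrt m$.

To see this, choose $C_2$ so that $\int_{|x|>C_2\sqrt m}y^2/\gamma_1\le e^{-m}$. In the first case let $b=\gamma_m$. In the second, let $b$ be the equally weighted mixture of the densities $\gamma_{\sigma^2}(\cdot-j)$ over integers $|j|\le C_2\sqrt m+1$.

In both cases $b*f_U\ge cm^{-1/2}$ for $|x|\le C_2\sqrt m$, and $b*f_U\ge cm^{-1/2}\gamma_1$ everywhere. Consequently
$$\int y^2/(b*f_U)\le C\sqrt m\,(\|y\|^2+e^{-m}).$$
Split $u=u_+-u_-$ according to the signs of the $a_j$, put $\theta=c\,m^{-1/4}\vartheta$ with $c$ small, and define
$$f_\pm=\Big(1-\tfrac12\theta\sum_j|a_j|\Big)b+\theta u_\pm.$$
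These densities belong to the stated class, satisfy $f_\pm\ge b/2$, and differ by $\theta u$. The $\chi^2$ divergence between $f_+*f_U$ and $f_-*f_U$ is at most $2\theta^2\int y^2/(b*f_U)\le1/n$. Le Cam's two point argument gives (A.7).

*Step 2: a mixture that imitates a Hermite function.* Write
$$H_{2m}(s)=\kappa\prod_{l=1}^m(s^2-z_l)\,e^{-s^2/2}.$$
Here $0<z_l\le5m$, and $\kappa=\pi^{-1/4}2^m\{(2m)!\}^{-1/2}\le(e/m)^m$. Put
$$P(z)=\frac\kappa m\,z\prod_{l=1}^m(z-z_l),\qquad a=4e\,n^{-1/(2m+2)},\qquad\delta^2=a/m.$$
Assume for now that $m\ge m_0$ and $a\le a_0$, where the constant $m_0$ is large and the constant $a_0\le1/16$ is small. Define $u$ by $\phi_u(t)=P\{z(t)\}e^{-\sigma^2t^2/2}$, where
$$z(t)=\frac{1-e^{-\delta^2t^2}}{\delta^2}\ \text{ for }\mathcal M_k,\qquad z(t)=\frac{2-2\cos\delta t}{\delta^2}\ \text{ for }\mathcal L_k.$$

Each factor $z(t)-z_l$, and $z(t)$ itself, has alternating coefficients in powers of $e^{-\delta^2t^2}$ or $e^{i\delta t}$, with absolute sum at most $4/\delta^2$. In the first case, $u$ is therefore an alternating combination of the $m+2$ densities $\gamma_{\sigma^2+2j\delta^2}$, $0\le j\le m+1$. In the second, it is an alternating combination of $2m+3$ translates of $\gamma_{\sigma^2}$. In both cases
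$$\sum_ja_j=P(0)=0,\qquad\sum_j|a_j|\le(4e/a)^{m+1}=\sqrt n.\tag{A.8}$$

*Step 3: the norms of $y$ and $u$.* Both choices satisfy $0\le z(t)\le t^2$ and $t^2-z(t)\le\delta^2t^4$. With $s=s(t)=z(t)^{1/2}$,
$$\phi_y(t)=m^{-1}s^2H_{2m}(s)\,e^{-(t^2-s^2)/2},\qquad\phi_u(t)=e^{\epsilon_0t^2/2}\phi_y(t).$$
Fix a large $C_1$. For $|t|>C_1\sqrt m$,
$$|\phi_y(t)|\le e^m(t^2/m+5)^{m+1}e^{-t^2/2}\le e^{-t^2/4}.$$
For $0<t\le C_1\sqrt m$ we have $\delta t\le C_1\sqrt a$. If $a_0$ is small enough, then on this interval $1/2\le s'(t)\le2$ and $t^2-s^2\le Cam$. Changing variable, and using $\int s^4H_{2m}^2\le Cm^2$, we obtain $\|y\|^2\le C$. The same change of variable gives
$$\|u\|^2\ge ce^{-Cam}\int_{\sqrt m\le|s|\le C_1\sqrt m/2}e^{\epsilon_0s^2}H_{2m}(s)^2\,ds.$$

The integral over the whole line is $A_{2m}(\epsilon_0)\ge cm^{-1/2}\Lambda^{2m}$. The range $|s|<\sqrt m$ contributes at most $e^{\epsilon_0m}\le\Lambda^m$. With $\epsilon_1=(1+\epsilon_0)/2$, the range $|s|>C_1\sqrt m/2$ contributes at most $e^{-(\epsilon_1-\epsilon_0)C_1^2m/4}A_{2m}(\epsilon_1)$, which is less than 1 if $C_1$ is large. Thus, for $m\ge m_0$,
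$$\|y\|^2\le C,\qquad\|u\|^2\ge c\,m^{-1/2}\Lambda^{2m}e^{-Cam}.\tag{A.9}$$

*Step 4: the tails of $y$.* We have $z(t)=t^2\phi_Q(t)$ for a probability measure $Q$. In the first case $Q$ is a mixture of centred normal laws with variances at most $2\delta^2$. In the second it is the triangular law on $[-\delta,\delta]$. Writing $P(z)=\sum_{j\le m+1}p_jz^j$, we have
$$y=\sum_j(-1)^jp_j\,(\gamma_1*Q^{*j})^{(2j)},\qquad\sum_j|p_j|m^j\le(6e)^m.$$
Since $a\le1/16$, each $\gamma_1*Q^{*j}$ is a mixture of normal densities with variances in $[1,5/4]$ and means in $[-\sqrt m,\sqrt m]$. Cauchy's estimate on a circle of radius $\sqrt m$ bounds its derivative of order $2j$ by
$$(2j)!\,m^{-j}e^{m/2}\exp\{-\tfrac25(|x|-2\sqrt m)_+^2\}.$$
As $(2j)!\,m^{-j}\le(16m)^j$, the first condition in (A.6) holds with an absolute constant $C_0$.

*Step 5: proof of (3.5) and (3.6).* By (A.8) and (A.9), the other conditions in (A.6) hold with $\vartheta=cn^{-1/2}$. Hence (A.7) gives
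$$nR_n\ge c\,m^{-1}\Lambda^{2m}e^{-Cam}.$$
For $\mathcal M_k$ take $m=2k-4$, so that $r=k-1$ and $a\le4e\,n^{-1/(4k)}$. For $\mathcal L_k$ take $m=k-\lceil C\sqrt k\rceil$ with $C$ large, so that $r=m+2$ and $a\le4e\,n^{-1/(2k)}$. This proves the lower bounds when $m\ge m_0$ and $a\le a_0$.

In the remaining cases, either $k$ is bounded, or the power of $n$ in the claimed exponent is at least $a_0/(4e)$. After adjusting the constants, the claims then follow from $nR_n\ge c$. That bound is obtained by comparing two translates of $\gamma_{\sigma^2}$ at distance $n^{-1/2}$.

If $k=o(\log n)$, the upper bounds and $nR_n\ge c$ give $R_n=n^{-1+o(1)}$. Otherwise, for every sufficiently small $\xi>0$, we have $k\ge\xi\log n$ along a subsequence. The classes increase with $k$, so we may apply the lower bounds at $\lfloor\xi\log n\rfloor$. For small $\xi$ they give $nR_n\ge n^{c\xi}$ for large $n$ in the subsequence.

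*Step 6: the case $k/\log n\to\infty$.* The estimator $\hat f_{\rm dec}$ with $T^2=\log n$ has risk at most
$$V(T)/n+\int_{|t|>T}e^{-\sigma^2t^2}dt=n^{-\sigma^2+o(1)}.$$

For the lower bound, fix $\zeta>0$, and allow constants to depend on it. Put $T=(1+\zeta)(\log n)^{1/2}$ and
$$\phi_u(t)=\sin^{2m}\{\pi t/(2T)\}\,e^{-\sigma^2t^2/2},\qquad m=\lceil C\log n\rceil.$$
Choose $C\ge1$ so that the sine factor is at most $n^{-1/2}$ when $t^2\le\log n$. Then $\|y\|^2\le C/n$.

The function $u$ combines $2m+1$ translates of $\gamma_{\sigma^2}$, with $\sum_ja_j=0$, $\sum_j|a_j|=1$ and means of size at most $\pi m/T\le C\sqrt m$. So (A.6) holds with $\vartheta=c$. Integrating over $[T-T/\sqrt m,\,T]$ gives $\|u\|^2\ge ce^{-\sigma^2T^2}$. By (A.7),
$$R_n(\mathcal L_k)\ge c(\log n)^{-1/2}n^{-\sigma^2(1+\zeta)^2}$$
for large $n$. Since $\zeta$ is arbitrary and $\mathcal L_k\subset\mathcal M_k$, the proof is complete. ∎

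### A.6 Proof of Theorem 5

Take $\sigma=1$. Here $1/\phi_U$ is an even polynomial of degree $\alpha$, so $V(T)$ is asymptotic to a constant multiple of $T^{2\alpha+1}$. For the upper bound, apply Theorem 3 with $\psi=0$, $N=2k-1$ and $T=(1+\zeta_k)\sqrt{2N}$, where $\zeta_k\to0$ so slowly that $q\to0$.

For the lower bound, let $\mathcal D$ be the differential operator with symbol $1/\phi_U$, so that $(\mathcal Dy)*f_U=y$. Fix a small $\zeta>0$. Constants may now depend on $\zeta$ and $f_U$, and $k$ is large. Choose $R$, and then $L\ge2$, so that
$$a^2:=1-1/(2L^2)\ge1-\zeta,\qquad E\{e^{-U^2/(2L^2)}I(|U|\le R)\}\ge1-\zeta.$$
Put $p=\gamma_{L^2}$.

*Step 1: a background density.* Let $b$ be the mixture of the densities $\gamma_1(\cdot-js)$ over integers $j$ with $|js|\le20\sqrt k$, with weights proportional to $\gamma_{L^2-1}(js)$. We have
$$\gamma_{L^2-1}(w)\,\gamma_1(x-w)=p(x)\,\gamma_{1-L^{-2}}\{w-(1-L^{-2})x\}.$$
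Riemann sums of a normal density converge uniformly in its mean. Hence a small fixed $s>0$ gives $b\ge(1-2\zeta)p$ for $|x|\le10\sqrt k+R$.

By the symmetry of $U$ and the bound $\cosh\ge1$, it follows that $b*f_U\ge(1-3\zeta)p$ for $|x|\le10\sqrt k$. Similarly, $b\ge c\gamma_1$ and $b*f_U\ge c\gamma_1$ everywhere. The density $b$ uses $O(\sqrt k)$ components, which leaves $k'\sim k$.

*Step 2: the directions of perturbation.* Put $J=2k'-1-\alpha$ and
$$y_j(x)=\{a\,p(x)\}^{1/2}H_j(ax),\qquad0\le j\le J.$$
These functions are orthonormal in $L_2(1/p)$, and their span $\mathcal Y$ equals that of $H_0,\dots,H_J$. If $y\in\mathcal Y$ and $\int y^2/p=1$ then, since $a^2\ge3/4$, (A.4) gives
$$\int_{|x|>10\sqrt k}\frac{y^2}{\gamma_1}\le\int_{|x|>10\sqrt k}e^{x^2/2}a\rho_J(ax)\,dx\le e^{-25k/4}B_J(3/4)\to0.$$
Therefore
$$\int y^2/(b*f_U)\le(1-4\zeta)^{-1}\int y^2/p,\qquad y\in\mathcal Y.\tag{A.10}$$
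Let $\bar y_1,\dots,\bar y_J$ be an $L_2(1/p)$-orthonormal basis of the elements of $\mathcal Y$ with integral zero. Each $\mathcal D\bar y_j$ lies in the span of $\gamma_1^{(l)}$, $1\le l\le2k'-1$.

*Step 3: a regular submodel.* Consider
$$f_\delta=(1-\zeta)b+\frac\zeta{k'}\sum_{l=1}^{k'}\gamma_1(\cdot-l\delta)\in\mathcal L_k.$$
Varying the last $k'$ weights and means produces, as derivatives, all combinations of the $\gamma_1(\cdot-l\delta)$ and $\gamma_1'(\cdot-l\delta)$ that have integral zero. These include the divided differences of $\mu\mapsto\gamma_1(\cdot-\mu)$, of orders $l=1,\dots,2k'-1$, at the nodes $\delta,\delta,2\delta,2\delta,\dots$. As $\delta\to0$, the divided differences converge in $L_2(1/\gamma_1)$ to $(-1)^l\gamma_1^{(l)}/l!$.

Thus there is a $J$-dimensional submodel through $f_\delta$ whose derivatives $u_{j,\delta}$ converge to $\mathcal D\bar y_j$ in $L_2(1/\gamma_1)$, and hence in $L_2$. It is differentiable in quadratic mean, and remains so after convolution with $f_U$. By the Cauchy–Schwarz inequality,
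$$\int\frac{(u*f_U)^2}{b*f_U}\le\int\frac{u^2}b\le C\int\frac{u^2}{\gamma_1}.$$
Together with (A.10), this shows that for small $\delta$ the Fisher information matrix $\mathcal I$ of $W$ has eigenvalues at most $(1-6\zeta)^{-1}$. It is nonsingular because the $u_{j,\delta}*f_U$ are linearly independent.

Let $\Gamma$ be the $L_2$ Gram matrix of the $u_{j,\delta}$. Apply the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) to the projection of $f_X$ onto their span. It gives
$$\liminf_nnR_n(\mathcal L_k)\ge\operatorname{tr}(\mathcal I^{-1}\Gamma)\ge(1-6\zeta)\operatorname{tr}\Gamma.$$
Letting $\delta\to0$, we obtain
$$\liminf_nnR_n(\mathcal L_k)\ge(1-6\zeta)\sum_{j=1}^J\|\mathcal D\bar y_j\|^2\ge(1-6\zeta)\Big(\sum_{j=0}^J\|\mathcal Dy_j\|^2-CJ^\alpha\Big).\tag{A.11}$$
For the last step, note that the sum over a full orthonormal basis of $\mathcal Y$ does not depend on the basis. The one omitted unit vector $y$ satisfies $\|\mathcal Dy\|^2\le CJ^\alpha\|y\|^2\le CJ^\alpha$, by the identity $\sqrt2H_j'=\sqrt j\,H_{j-1}-\sqrt{j+1}\,H_{j+1}$.

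*Step 4: evaluating the sum.* For fixed $x$ (Szegő, 1975, section 8.22),
$$H_j(x)=\{2/(\pi^2j)\}^{1/4}\{\cos(\sqrt{2j}\,x-j\pi/2)+o(1)\}.$$
The identity for $H_j'$ then gives $H_j^{(l)}(x)=O(j^{l/2-1/4})$. Using also $H_j''=(x^2-2j-1)H_j$, we find that
$$\mathcal Dy_j(x)=y_j(x)/\phi_U(a\sqrt{2j})+o(j^{\alpha/2-1/4}).$$
The squared cosines for two consecutive values of $j$ sum to $1+o(1)$. Hence, for each $x$,
$$\sum_{j=0}^J\{\mathcal Dy_j(x)\}^2\sim p(x)\,\frac a\pi\sum_{j=1}^J(2j)^{-1/2}\phi_U(a\sqrt{2j})^{-2}\sim p(x)\,V(a\sqrt{2J}).$$
By Fatou's lemma, the right side of (A.11) is at least $\{1-6\zeta-o(1)\}V(a\sqrt{2J})$. Since $\sqrt{2J}\sim2\sqrt k$, and $a\to1$ as $\zeta\to0$, the theorem follows. ∎
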